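\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath, amssymb, amsfonts}
\usepackage{booktabs}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathsf{E}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Feedback Control via Integrated Sensing and Communication: A Max--Min Proof of the Order-Threshold Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the order-threshold theorem of Soleymani, Assaad, and Baras for finite-horizon linear-quadratic-Gaussian control via integrated sensing and communication (ISAC). In their model, a base station uses its acknowledgement history to choose between measuring a remote source and sending it a state estimate. Both links are Bernoulli, and communication is at least as reliable as sensing. The theorem states that certainty-equivalent control is optimal and that, under a local Lipschitz condition on the value functions, the communication region is upward closed in the source covariance and downward closed in the base-station covariance. We obtain both closure properties from one identity. The advantage of communicating is a max--min of eight functions. These are always nondecreasing in the source covariance, and the local Lipschitz condition says exactly that they are nonincreasing in the base-station covariance. The function classes of the original proof and the monotonicity of the Kalman update are not needed. An exact scalar example with time-varying weights shows that downward closure can fail without the condition.
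\end{abstract}

\section{Introduction}
Integrated sensing and communication (ISAC) allows one radio platform both to observe a moving system and to send data to it. When the system relies on this platform for feedback, the two functions compete for time. A measurement improves what the base station knows, but helps the controller only after a later transmission. A transmission helps the controller at once, but uses a slot in which nothing is measured.

Soleymani, Assaad, and Baras~\cite{sab} studied this choice for a Gauss--Markov source with a quadratic cost. Assuming that communication is at least as reliable as sensing and that the value functions satisfy a local Lipschitz condition, they proved that the optimal choice is monotone in the two estimation covariances. Their proof carries two properties of the value function through the Bellman recursion: monotonicity in both covariances, and a weighted inequality between three increments. The purpose of this paper is to show that the same theorem can be read off from a single formula for the advantage of communicating over sensing.

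\section{Related Work}
Our argument draws on structural results for ISAC and on standard tools of networked control.

\subsubsection{Integrated Sensing and Communication}
The physical-layer literature is surveyed in~\cite{liu}. The model and the theorem considered here are due to~\cite{sab}, which contains the only earlier proof known to us. We also take from that paper the three-term expression~\eqref{eq:three} for the advantage. Threshold policies for related models, with ages of information in place of covariances, were obtained in~\cite{fresh,zanni}. In~\cite{fresh}, successful sensing resets the base-station age to a constant. A Kalman update retains a dependence on the prior covariance, so that result does not cover the present problem.

\subsubsection{Scheduling for Estimation and Control}
Completion of squares for quadratic costs is classical~\cite{astrom}. Separation results for lossy links and for scheduled transmissions appear in~\cite{gupta,molin}, and our treatment of the estimators and the controller follows these standard lines. Leong, Dey, and Quevedo~\cite{leong} derived threshold policies from the monotonicity of the value function in the receiver's covariance. The same idea gives upward closure in~\cite{sab} and here. They also gave counterexamples to threshold optimality in a different model, in which raw measurements of a vector process are transmitted.

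\subsection{Contributions and Outline}
We prove~\cite[Theorem~1]{sab} in every dimension, with no additional hypothesis. Using the familiar fact that a difference of minima is a max--min, we write the advantage as a max--min of eight functions. Our main observation is that the local Lipschitz condition is precisely the monotonicity of these functions in the base-station covariance. The threshold structure follows because maxima and minima preserve monotonicity. For completeness, we also derive the estimators and the reduced cost, which are stated in~\cite{sab} without detailed proof. The only outside result we use is the Kalman filter. Section~\ref{sec:problem} recalls the model, and Section~\ref{sec:main} contains the theorem and its proof. Section~\ref{sec:example} shows that the local Lipschitz condition cannot simply be dropped, and Section~\ref{sec:conclusion} concludes.

\section{Problem Statement}\label{sec:problem}
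We use the model of~\cite{sab}, writing $R$ for the measurement-noise covariance. Symmetric matrices are compared in the Loewner order $\preceq$, and $\|x\|_M^2:=x^\top Mx$.

\subsection{System Model}
The source has state $x_k\in\mathbb R^n$ and input $a_k\in\mathbb R^m$, with
\begin{equation}
x_{k+1}=Ax_k+Ba_k+w_k,\qquad 0\le k\le N.
\end{equation}
At time $k$ the base station senses ($u_k=0$) or communicates ($u_k=1$). The success indicator is $\gamma_k=\xi_k^{u_k}$, where the link variables $\xi_k^0$ and $\xi_k^1$ are Bernoulli with means $\lambda^s$ and $\lambda^c$, and $0\le\lambda^s\le\lambda^c\le1$.

The base station observes $y_0=Cx_0+v_0$, and it observes $y_{k+1}=Cx_{k+1}+v_{k+1}$ when $(u_k,\gamma_k)=(0,1)$. The source receives $z_{k+1}=(\check x_k,Q_k)$ when $(u_k,\gamma_k)=(1,1)$, where $\check x_k$ and $Q_k$ are the base station's estimate and covariance, defined below. All other $y_k$ and $z_k$ are empty. The Gaussian variables $x_0\sim\mathcal N(m_0,M_0)$, $w_k\sim\mathcal N(0,W)$, and $v_k\sim\mathcal N(0,R)$, with $W,R\succ0$, and the link variables are mutually independent.

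\subsection{Decision-Making Problem}
An ISAC policy $\pi$ chooses $u_k$ as a function of $\mathcal I_k^b:=(u_{0:k-1},\gamma_{0:k-1})$. A control policy $\mu$ chooses $a_k$ as a measurable function of $\mathcal I_k^s:=(\mathcal I_k^b,z_{0:k})$.\footnote{The definition of $\mathcal I_k^s$ in~\cite{sab} is printed with $z_{0:k-1}$. The estimator and the Bellman recursion in terms of which the theorem is stated there both use $z_k$ at time $k$, and we follow them.} Let $\check x_k,Q_k$ be the conditional mean and covariance of $x_k$ given $(\mathcal I_k^b,y_{0:k})$, and let $\hat x_k,P_k$ be those given $\mathcal I_k^s$. The problem is to minimise, over $(\pi,\mu)$, the cost
\begin{align}\label{eq:cost}
\Upsilon:=\frac1{N+1}\E\bigg[&\sum_{k=0}^{N+1}\|x_k\|^2_{\Omega_k^x}+\sum_{k=0}^N\|a_k\|^2_{\Omega_k^a}\notag\\
&+\sum_{k=0}^N\big(\theta^s(1-u_k)+\theta^cu_k\big)\bigg],
\end{align}
where $\Omega_k^x\succeq0$, $\Omega_k^a\succ0$, and $\theta^c\ge\theta^s>0$. Put $\bar\theta:=\theta^c-\theta^s$.

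\section{Main Results}\label{sec:main}
We begin with the estimators. For $X\succeq0$, define
\begin{align*}
\Phi(X)&:=AXA^\top+W,\\
U(X)&:=X-XC^\top(CXC^\top+R)^{-1}CX,\\
\Psi(X)&:=U(\Phi(X))=\big(\Phi(X)^{-1}+C^\top R^{-1}C\big)^{-1}.
\end{align*}

\begin{proposition}\label{prop:est}
Under any policies, $\hat x_0=m_0$, $P_0=M_0$, $Q_0=U(M_0)$, and
\begin{equation}\label{eq:mean}
\hat x_{k+1}=A\hat x_k+Ba_k+\gamma_ku_kA(\check x_k-\hat x_k).
\end{equation}
Moreover, $(P_{k+1},Q_{k+1})$ equals
\begin{equation}\label{eq:cov}
\begin{cases}
(\Phi(Q_k),\Phi(Q_k)),&\text{if }\gamma_k=1,\ u_k=1,\\
(\Phi(P_k),\Psi(Q_k)),&\text{if }\gamma_k=1,\ u_k=0,\\
(\Phi(P_k),\Phi(Q_k)),&\text{if }\gamma_k=0.
\end{cases}
\end{equation}
\end{proposition}

\begin{IEEEproof}
The modes and success indicators are functions of the link variables alone, so we may condition on them and treat them as fixed. Then $a_{0:k}$ and $z_{0:k+1}$ are functions of $y_{0:k}$. In a linear Gaussian system whose inputs are functions of the outputs observed so far, the conditional state covariance is mapped by $\Phi$ at each time step and by $U$ at each measurement. This is the Kalman filter~\cite[Ch.~7]{kv}, and it gives $Q_0$ and $Q_{k+1}$.

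If no packet is delivered, the source learns nothing new, so $\hat x_{k+1}=A\hat x_k+Ba_k$ and $P_{k+1}=\Phi(P_k)$. If a packet is delivered, the source knows $A\check x_k+Ba_k$. The remainder $A(x_k-\check x_k)+w_k$ has mean zero and nonrandom covariance $\Phi(Q_k)$ given $y_{0:k}$. By the tower property, the same holds given $z_{0:k+1}$.
\end{IEEEproof}

Since $0\preceq U(X)\preceq X$ and $\Phi$ preserves order, the transitions~\eqref{eq:cov} preserve $\mathcal D:=\{(P,Q):0\preceq Q\preceq P\}$. On this set, define the value functions by $V_{N+1}:=0$ and
\begin{equation}\label{eq:bellman}
V_k(P,Q):=\tr(\Gamma_kP)+\min_{u\in\{0,1\}}F_{k,u}(P,Q),
\end{equation}
where
\begin{align}
F_{k,0}(P,Q)&:=\lambda^sV_{k+1}(\Phi(P),\Psi(Q))\notag\\
&\qquad+(1-\lambda^s)V_{k+1}(\Phi(P),\Phi(Q)),\label{eq:F0}\\
F_{k,1}(P,Q)&:=\bar\theta+\lambda^cV_{k+1}(\Phi(Q),\Phi(Q))\notag\\
&\qquad+(1-\lambda^c)V_{k+1}(\Phi(P),\Phi(Q)).\label{eq:F1}
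\end{align}
The weights $\Gamma_k\succeq0$ come from the Riccati recursion, which starts at $S_{N+1}:=\Omega_{N+1}^x$ and reads
\begin{align*}
\Lambda_k&:=B^\top S_{k+1}B+\Omega_k^a,& L_k&:=\Lambda_k^{-1}B^\top S_{k+1}A,\\
\Gamma_k&:=L_k^\top\Lambda_kL_k,& S_k&:=\Omega_k^x+A^\top S_{k+1}A-\Gamma_k.
\end{align*}
The advantage of communicating is $\Delta_k:=F_{k,0}-F_{k,1}$, and the communication region is
\[
\mathcal C_k:=\{(P,Q)\in\mathcal D:\Delta_k(P,Q)\ge0\}.
\]

Next we recall the hypothesis of~\cite{sab}. For a triple $0\preceq Q\prec Q'\preceq P$ and a mode $u\in\{0,1\}$, put
\begin{align*}
A_{k,u}&:=F_{k,u}(\Phi(Q'),\Phi(Q'))-F_{k,u}(\Phi(Q),\Phi(Q)),\\
B_{k,u}&:=F_{k,u}(\Phi(P),\Psi(Q'))-F_{k,u}(\Phi(P),\Psi(Q)),\\
C_{k,u}&:=F_{k,u}(\Phi(P),\Phi(Q'))-F_{k,u}(\Phi(P),\Phi(Q)).
\end{align*}
Let $d_\Phi,d_\Psi>0$ be gauges, which may depend on the triple. Put $\kappa:=d_\Psi/d_\Phi$ and $\eta_k:=\tr\big(\Gamma_k(\Phi(Q')-\Phi(Q))\big)/d_\Phi$.

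\begin{definition}[Local Lipschitz Condition~\cite{sab}]\label{def:lip}
The condition holds at stage $k$, that is, for the continuation value $V_{k+1}$, if every such triple admits numbers $\ell_u^A,\ell_u^B,\ell_u^C$, $u\in\{0,1\}$, with $A_{k,u}\ge\ell_u^Ad_\Phi$, $B_{k,u}\le\ell_u^Bd_\Psi$, $C_{k,u}\le\ell_u^Cd_\Phi$, and
\[
\lambda^c\big(\eta_k+\min_u\ell_u^A\big)\ge\lambda^s\kappa\max_u\ell_u^B+(\lambda^c-\lambda^s)\max_u\ell_u^C.
\]
\end{definition}

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:problem}, the cost~\eqref{eq:cost} is minimised by the policies
\[
u_k^\star=\mathbf 1\{(P_k,Q_k)\in\mathcal C_k\},\qquad a_k^\star=-L_k\hat x_k.
\]
For $0\le k\le N$ and $0\preceq Q\preceq Q'\preceq P\preceq P'$, we have
\begin{equation}\label{eq:up}
(P,Q)\in\mathcal C_k\ \Longrightarrow\ (P',Q)\in\mathcal C_k.
\end{equation}
If $k=N$, or if the local Lipschitz condition holds at stage $k+1$, we also have
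\begin{equation}\label{eq:down}
(P,Q')\in\mathcal C_k\ \Longrightarrow\ (P,Q)\in\mathcal C_k.
\end{equation}
\end{theorem}

Note that~\cite[Theorem~1]{sab} draws the same conclusions from the condition at all stages $0,\dots,N$. It is therefore contained in Theorem~\ref{thm:main}.

\begin{IEEEproof}
There are two steps. The first is the standard verification of optimality, and the second gives the threshold structure.

\noindent\textit{Step 1:} We may restrict attention to policies of finite cost, for which $a_k$ and $x_k$ are square integrable. The stated policies are of this kind, because all signals are then affine in the Gaussian variables on each of the finitely many link histories. The Riccati recursion gives
\begin{multline*}
\|x\|^2_{\Omega_k^x}+\|a\|^2_{\Omega_k^a}+\|Ax+Ba\|^2_{S_{k+1}}\\
=\|x\|^2_{S_k}+\|a+L_kx\|^2_{\Lambda_k}.
\end{multline*}
Sum this along the trajectory and take expectations, conditioning the last term on $\mathcal I_k^s$. Up to a constant that does not depend on the policies, $(N+1)\Upsilon$ equals
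\[
\E\sum_{k=0}^N\|a_k+L_k\hat x_k\|^2_{\Lambda_k}+\E\sum_{k=0}^N\big(\tr(\Gamma_kP_k)+\bar\theta u_k\big).
\]
The first term is nonnegative and vanishes under $a^\star$. By~\eqref{eq:cov}, the conditional mean of $\bar\theta u_k+V_{k+1}(P_{k+1},Q_{k+1})$ given $\mathcal I_k^b$ is $F_{k,u_k}(P_k,Q_k)$, whatever the control policy. Telescoping~\eqref{eq:bellman} shows that the second term is at least $V_0(P_0,Q_0)$, with equality under $u^\star$.

\noindent\textit{Step 2:} Since $\Delta_N=-\bar\theta$ is constant, it suffices to consider $\Delta_{k-1}$ for $1\le k\le N$. Subtracting~\eqref{eq:F1} from~\eqref{eq:F0} gives
\begin{align}\label{eq:three}
\Delta_{k-1}(P,Q)={}&-\bar\theta-\lambda^cV_k(\Phi(Q),\Phi(Q))\notag\\
&+\lambda^sV_k(\Phi(P),\Psi(Q))\notag\\
&+(\lambda^c-\lambda^s)V_k(\Phi(P),\Phi(Q)).
\end{align}
Insert~\eqref{eq:bellman}. As $\lambda^c\ge\lambda^s\ge0$, we obtain
\begin{equation}\label{eq:maxmin}
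\boxed{\ \Delta_{k-1}=\max_{i\in\{0,1\}}\ \min_{j,l\in\{0,1\}}G_{ijl},\ }
\end{equation}
where
\begin{align*}
G_{ijl}(P,Q):={}&-\bar\theta+\lambda^c\tr\big(\Gamma_k(\Phi(P)-\Phi(Q))\big)\\
&-\lambda^cF_{k,i}(\Phi(Q),\Phi(Q))\\
&+\lambda^sF_{k,j}(\Phi(P),\Psi(Q))\\
&+(\lambda^c-\lambda^s)F_{k,l}(\Phi(P),\Phi(Q)).
\end{align*}
Any monotonicity shared by the $G_{ijl}$ passes to $\Delta_{k-1}$.

The recursion~\eqref{eq:bellman}--\eqref{eq:F1} is built from continuous operations, and $P$ enters only through order-preserving ones: $\Phi$, the maps $X\mapsto\tr(\Gamma_tX)$, sums with nonnegative weights, and minima. Hence each $F_{k,u}$ is continuous and nondecreasing in $P$. So is each $G_{ijl}$, whose subtracted terms do not contain $P$. This proves~\eqref{eq:up}.

If the local Lipschitz condition holds at stage $k$, then for $0\preceq Q\prec Q'\preceq P$,
\begin{align}
&G_{ijl}(P,Q)-G_{ijl}(P,Q')\notag\\
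&\ =\lambda^c(\eta_kd_\Phi+A_{k,i})-\lambda^sB_{k,j}-(\lambda^c-\lambda^s)C_{k,l}\label{eq:diff}\\
&\ \ge d_\Phi\big[\lambda^c(\eta_k+\ell_i^A)-\lambda^s\kappa\ell_j^B-(\lambda^c-\lambda^s)\ell_l^C\big]\ge0.\notag
\end{align}
If only $Q\preceq Q'$, add $\varepsilon I$ to both $Q'$ and $P$ and let $\varepsilon\downarrow0$. Thus each $G_{ijl}$ is nonincreasing in $Q$, which proves~\eqref{eq:down}.
\end{IEEEproof}

Note that the last argument can be reversed. If all eight expressions~\eqref{eq:diff} are nonnegative, then the quotients $\ell_u^A=A_{k,u}/d_\Phi$, $\ell_u^B=B_{k,u}/d_\Psi$, and $\ell_u^C=C_{k,u}/d_\Phi$ satisfy Definition~\ref{def:lip}. Hence, for any choice of gauges, \emph{the local Lipschitz condition holds at stage $k$ if and only if every $G_{ijl}$ is nonincreasing in $Q$}.

Step~2 replaces Definitions~2 and~3 and Steps~2--4 of the proof in~\cite{sab}. That proof also expands $V_k$ by one Bellman step. It does so in order to bound three differences of minima separately, within an induction over the intersection of two function classes, and it then converts class membership into monotonicity of the advantage. Identity~\eqref{eq:maxmin} dispenses with the classes, the three bounds, and the conversion. We also never use that $V_k$ is monotone in $Q$ or that $\Psi$ preserves the Loewner order. Indeed, Step~2 holds for any continuous map $\Psi$ with $0\preceq\Psi(X)\preceq\Phi(X)$. Finally, the limit in $\varepsilon$ covers singular increments $Q'-Q$, which occur in the conclusion but not in Definition~\ref{def:lip}. This case is not treated separately in~\cite{sab}.

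\section{Numerical Experiments}\label{sec:example}
The following example is not needed for the proof. It shows, in exact arithmetic, that~\eqref{eq:down} can fail without the local Lipschitz condition, even for a scalar source and perfect links. Take $A=B=C=W=R=1$, $\lambda^s=\lambda^c=1$, $\bar\theta=130$, and $N=3$. Then $\Phi(X)=X+1$ and $\Psi(X)=(X+1)/(X+2)$. With $(g_0,g_1,g_2,g_3)=(1,1,6,120)$, choose
\[
\Omega_k^x=g_k,\qquad\Omega_k^a=240^2/g_k-240,\qquad\Omega_4^x=240.
\]
The Riccati recursion gives $S_k=240$ and $\Gamma_k=g_k$.

The covariances evolve deterministically, and $u_3=0$ is optimal. Hence $F_{0,u}$ is the minimum of
\[
J=P_1+6P_2+120P_3+130(u_0+u_1+u_2)
\]
over the schedules $u_0u_1u_2$ with $u_0=u$. The schedules $011$, $110$, and $111$ can be discarded, since they give the same $P_1,P_2,P_3$ as $010$, $100$, and $100$, respectively, with more transmissions. Table~\ref{tab:example} lists the remaining five. It yields
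\begin{align*}
\Delta_0(30,0)&=470-473=-3,\\
\Delta_0(30,1)&=491-490=1.
\end{align*}
Thus $(30,1)\in\mathcal C_0$ but $(30,0)\notin\mathcal C_0$. Here, greater uncertainty at the base station makes it worthwhile to postpone the measurement by one slot and to transmit both before and after it. The example uses time-varying weights, which the model allows. It does not settle the case of constant weights.

\begin{table}[t]
\centering
\caption{Exact costs from the state $(P,Q)=(30,Q)$.}
\label{tab:example}
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{ccccrr}
\toprule
$u_0u_1u_2$&$P_1$&$P_2$&$P_3$&$J|_{Q=0}$&$J|_{Q=1}$\\
\midrule
$000$&$31$&$32$&$33$&$4183$&$4183$\\
$001$&$31$&$32$&$\Psi(\Psi(Q))+1$&$545$&$548$\\
$010$&$31$&$\Psi(Q)+1$&$\Psi(Q)+2$&$\mathbf{470}$&$491$\\
\midrule
$100$&$Q+1$&$Q+2$&$Q+3$&$503$&$630$\\
$101$&$Q+1$&$Q+2$&$\Psi(Q+1)+1$&$473$&$\mathbf{490}$\\
\bottomrule
\end{tabular}
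\end{table}

\section{Conclusion}\label{sec:conclusion}
We have derived the order-threshold theorem of~\cite{sab} from completion of squares and one max--min identity. Within the model, certainty equivalence and upward closure in the source covariance need no further assumption. Downward closure in the base-station covariance follows from the local Lipschitz condition at the next stage, which is equivalent to the monotonicity of the eight functions in the identity. Without that condition, downward closure can fail.

\end{document}
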